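# SPLINE SMOOTHING: A SHORT PROOF OF THE EQUIVALENT KERNEL THEOREM

Claude

*Autonomous unpublished manuscript*

> A short and elementary proof is given of Silverman's theorem that the weight function of the cubic smoothing spline is asymptotically a kernel whose bandwidth depends on the local design density. The hypotheses are the original ones: the limiting design density is positive with bounded derivative on a compact interval, and the bandwidth tends to zero more slowly than the uniform distance between the design distribution and its limit. The approximation error is continued along its tangents beyond the design interval, and is then bounded by a single weighted integral of the discrepancy of the design. No Sobolev embedding or interpolation theorem is needed. The original rate of convergence is recovered, for the weight function and its derivative, and the same argument gives the boundary corrected form of the theorem.

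*AMS subject classifications.* Primary 62G08; secondary 65D10.

*Key words and phrases.* Smoothing spline, equivalent kernel, weight function, discrepancy, sampling inequality.

## 1. Introduction

Suppose that responses $Y_1,\dots,Y_n$ are observed at design points $t_1,\dots,t_n$ in an interval $[a,b]$. For $\lambda>0$, the cubic smoothing spline $\hat g$ of Schoenberg (1964) and Reinsch (1967) minimizes

$$\lambda\int_a^b g''(s)^2\,ds+n^{-1}\sum_{i=1}^n\{Y_i-g(t_i)\}^2. \tag{1.1}$$

It depends linearly on the responses, and so may be written

$$\hat g(s)=n^{-1}\sum_{i=1}^n G(s,t_i)Y_i. \tag{1.2}$$

Silverman (1984) showed that, under the conditions on $\lambda$ and on the limiting design density $f$ recalled in Section 2, the function $f(t)G(\cdot,t)$ at an interior point $t$ is asymptotically the kernel

$$\kappa(x)=\tfrac12\exp(-|x|/\sqrt2)\sin(|x|/\sqrt2+\pi/4), \tag{1.3}$$

centred at $t$ and scaled to bandwidth $\{\lambda/f(t)\}^{1/4}$.

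His proof compares the rescaled weight function with $\kappa$ in the norm defined by the minimization problem. This norm is first shown to be equivalent, uniformly on expanding intervals, to a Sobolev norm. That step passes through a third norm and uses the Sobolev embedding and interpolation theorems. The errors caused by the boundary, by the discreteness of the design and by the variation of $f$ are then treated separately.

Much of the later work goes through the Green's function of the operator $\lambda\,d^4/ds^4+f$ with natural boundary conditions. See Messer (1991) for the uniform design, Nychka (1995) for exponential bounds on $G$, Abramovich and Grinshtein (1999) for WKB approximations, and Eggermont and LaRiccia (2006a, b) and Wang, Du and Shen (2013) for general orders and designs. These papers give more information in several directions, but the Green's function has first to be constructed or estimated. As far as we know, the original argument has remained the most direct proof of the original theorem.

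We keep Silverman's rescaling and his choice of norm, and shorten the rest by means of two observations. First, all that is needed of the norm is that it dominate a function and its slope. This follows from the mean value theorem as soon as every window of one bandwidth contains some design mass. Second, the boundary needs no separate treatment. Continuing a function along its tangents outside $[a,b]$ adds nothing to its norm, and on the whole line the exterior of $[a,b]$ is just a region where design points are missing. All three sources of error are then carried by one function, the difference between the rescaled design distribution and Lebesgue measure.

Section 2 gives the assumptions and the theorem. Section 3 contains the whole proof, followed by some remarks, and Section 4 deals with the boundary corrected kernel. Apart from calculus, the proofs of the two theorems use only the Riesz representation theorem.

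## 2. The weight function: assumptions and main theorem

For a compact interval $I$, let $H^2(I)$ consist of the functions $u$ for which $u$ and $u'$ are absolutely continuous and $\int_I u''^2<\infty$. Let $F_n$ be the distribution function of any probability measure on $[a,b]$. For $t$ in $[a,b]$, define $G(\cdot,t)$ to be the minimizer over $H^2[a,b]$ of

$$A_t(g)=\tfrac12\lambda\int_a^b g''^2+\tfrac12\int_{[a,b]} g^2\,dF_n-g(t). \tag{2.1}$$

Existence and uniqueness for large $n$ will come out of the proof. When $F_n$ is the empirical distribution function of the design, this is the $G$ of (1.2), because the normal equation of (1.1) is the sum of those of the $A_{t_i}$ with coefficients $Y_i/n$.

Let $F$ be a fixed distribution function with density $f$ on $[a,b]$. We regard $F_n$ and $F$ as defined on the whole line, put $\alpha=\sup|F_n-F|$, and assume that

$$0<f_0\le f\le f_1<\infty\quad\text{on }[a,b], \tag{2.2}$$

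$$|f(s)-f(s')|\le L|s-s'|\quad\text{on }[a,b], \tag{2.3}$$

$$\lambda\to0\quad\text{and}\quad\lambda^{-1/4}\alpha\to0\quad\text{as }n\to\infty. \tag{2.4}$$

These conditions are implied by assumptions (2.5)–(2.8) of Silverman (1984). Given $t$ in $[a,b]$, write

$$\begin{gathered}h=\{\lambda/f(t)\}^{1/4},\qquad I=\{x:a\le t+hx\le b\},\qquad d=\min(t-a,b-t)/h,\\ \gamma(x)=hf(t)\,G(t+hx,t)\quad\text{for }x\text{ in }I.\end{gathered} \tag{2.5}$$

Thus $\gamma$ is the weight function viewed on the scale of the bandwidth, and $d$ is the number of bandwidths between $t$ and the boundary. The letter $C$ denotes constants depending only on $f$ and $[a,b]$.

**THEOREM A.** *Assume (2.2)–(2.4). For all sufficiently large $n$, and simultaneously for all $t$ in $[a,b]$,*

$$\sup_I\,\bigl(|\gamma-\kappa|+|\gamma'-\kappa'|\bigr)\le C\{\lambda^{1/4}+\lambda^{-1/4}\alpha+\exp(-d/\sqrt2)\}. \tag{2.6}$$

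*In particular, for each fixed $t$ with $a<t<b$,*

$$h\,G(t+hx,t)\to\kappa(x)/f(t)\quad\text{as }n\to\infty, \tag{2.7}$$

*uniformly over all $x$ such that $a\le t+hx\le b$.*

The limit (2.7) is Theorem A of Silverman (1984), and the bound (2.6) is his sharper Proposition 2.

## 3. Proof of the main theorem, with discussion

Let $\mu$ be the image of the measure $dF_n/\{hf(t)\}$ under the map $s\mapsto(s-t)/h$; it is carried by $I$. Define the *discrepancy* of the design about $t$ by

$$D(x)=\frac{F_n(t+hx)-F_n(t)}{hf(t)}-x,\qquad -\infty<x<\infty, \tag{3.1}$$

so that $dD=d\mu-dx$ on the whole line. For $u$ and $v$ in $H^2(I)$ set

$$\langle u,v\rangle=\int_I u''v''\,dx+\int_I uv\,d\mu,\qquad \|u\|^2=\langle u,u\rangle. \tag{3.2}$$

Until the last step of the proof we assume only that, for some $m>0$,

$$I\text{ has length at least }3,\text{ and }\mu(U)\ge m\text{ for every closed unit interval }U\subset I. \tag{3.3}$$

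Put $K=2+3m^{-1/2}$.

**LEMMA.** *Under (3.3), every $u$ in $H^2(I)$ satisfies $|u|\le K\|u\|$ and $|u'|\le K\|u\|$ on $I$.*

PROOF. Each closed unit interval in $I$ contains a point at which $|u|\le m^{-1/2}\|u\|$, namely a point where $|u|$ is least. Given $x$, take a subinterval of $I$ of length 3 containing $x$, and choose such a point in each of its outer thirds. These points are at least 1 apart, so $|u'(\xi)|\le2m^{-1/2}\|u\|$ for some $\xi$ between them. By the Cauchy–Schwarz inequality, $|u'(x)-u'(\xi)|\le\sqrt3\,\|u\|$. Hence $\sup|u'|\le(2+2m^{-1/2})\|u\|$. Since $x$ lies in some unit interval in $I$, we also have $|u(x)|\le m^{-1/2}\|u\|+\sup|u'|$. □

By the lemma, a Cauchy sequence for $\|\cdot\|$ converges uniformly together with its first derivatives, while its second derivatives converge in $L^2$. So (3.2) makes $H^2(I)$ a Hilbert space on which $u\mapsto u(0)$ is bounded. The substitution $u(x)=hf(t)g(t+hx)$ turns $hf(t)A_t(g)$ into $\frac12\|u\|^2-u(0)$, whose unique minimizer is the Riesz representer of this functional. Therefore $G(\cdot,t)$ is well defined, and

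$$\langle\gamma,u\rangle=u(0)\quad\text{for all }u\text{ in }H^2(I). \tag{3.4}$$

The kernel has the same property with Lebesgue measure in place of $\mu$. With $\omega=e^{i\pi/4}$, formula (1.3) reads $\kappa(x)=\frac12\operatorname{Re}(\omega e^{-\omega|x|})$. Since $\omega^2=i$ and $\omega^4=-1$, we have $\kappa'(0+)=0$, $\kappa'''(0+)=\frac12$ and $\kappa^{(4)}=-\kappa$ away from 0. Being even, $\kappa$ is thus twice continuously differentiable, and $\kappa'''$ has a unit jump at 0. Moreover

$$|\kappa^{(j)}(x)|\le\tfrac12e^{-|x|/\sqrt2}\qquad(x\ne0,\ j\ge0). \tag{3.5}$$

Now let any $u$ in $H^2(I)$ be continued to the whole line along its tangents at the ends of $I$, so that $u''=0$ outside $I$. Two integrations by parts give

$$\int_{\mathbb R}\kappa''u''\,dx+\int_{\mathbb R}\kappa u\,dx=u(0). \tag{3.6}$$

The heart of the proof is the comparison of (3.4) with (3.6). Write $\rho(x)$ for the distance from $x$ to $I$.

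**PROPOSITION.** *Under (3.3), both $|\gamma-\kappa|$ and $|\gamma'-\kappa'|$ are at most $K^2\Delta$ on $I$, where*

$$\Delta=\int_{\mathbb R}\{1+\rho(x)\}\,e^{-|x|/\sqrt2}\,|D(x)|\,dx. \tag{3.7}$$

PROOF. Let $w=\kappa-\gamma$ on $I$, continued along its tangents. Both $w''$ and $\mu$ vanish outside $I$, so the integrals in $\langle\kappa,w\rangle$ may be taken over the whole line. By (3.4) and then (3.6),

$$\|w\|^2=\langle\kappa,w\rangle-w(0)=\int_{\mathbb R}\kappa w\,(d\mu-dx)=-\int_{\mathbb R}(\kappa w)'D\,dx. \tag{3.8}$$

There are no terms at infinity, because $w$ and $D$ grow at most linearly. By the lemma, $|w'|\le K\|w\|$ and $|w|\le K(1+\rho)\|w\|$ on the whole line. So (3.5) gives $|(\kappa w)'|\le K(1+\rho)e^{-|x|/\sqrt2}\|w\|$, and (3.8) gives $\|w\|\le K\Delta$. Now apply the lemma to $w$ once more. □

PROOF OF THEOREM A. By (2.2), $h/\lambda^{1/4}$ lies between two positive constants, so $h\to0$ and $\alpha/h\to0$ uniformly in $t$. A unit interval in $I$ has $\mu$-mass at least $(hf_0-2\alpha)/(hf_1)$. Hence, for large $n$, (3.3) holds for all $t$ with $m=f_0/(2f_1)$.

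Replacing $F_n$ by $F$ in (3.1) changes $D(x)$ by at most $2\alpha/(hf_0)$, and turns it into

$$D_F(x)=\int_0^x\{f(t+hy)/f(t)-1\}\,dy,$$

where $f=0$ outside $[a,b]$. The integrand has modulus at most $Lh|y|/f_0$ on $I$, and equals $-1$ off $I$. Therefore

$$|D(x)|\le C(\alpha/h+hx^2)+\rho(x). \tag{3.9}$$

Substitute this in (3.7). For the first term use $\rho(x)\le|x|$, and for the second recall that both ends of $I$ are at distance at least $d$ from 0. The result is

$$\Delta\le C(\alpha/h+h)+2e^{-d/\sqrt2}\int_0^\infty y(1+y)e^{-y/\sqrt2}\,dy. \tag{3.10}$$

The proposition now gives (2.6). For fixed $t$ in $(a,b)$ we have $d\to\infty$, and (2.7) follows. □

**REMARKS.**

1. The rescaling, the norm (3.2), the equation $\kappa^{(4)}+\kappa=\delta$ and the idea of testing against the error itself are all due to Silverman (1984). The lemma above takes the place of his equivalence of norms and of the Sobolev space theory on which it rests. It is an elementary case of the *sampling inequalities* of approximation theory; see Ragozin (1983), Utreras (1988) and Wendland and Rieger (2005). Continuation along tangents is familiar from natural splines, and the reproducing kernel viewpoint of (3.4) is used systematically by Eggermont and LaRiccia (2006a, b).

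   The single line (3.8) takes the place of Silverman's boundary estimates (4.5)–(4.6) and of his splitting (4.10)–(4.15) of the interior error. It also keeps the decay of $\kappa$ inside the integral. This avoids a difficulty in his (4.15), where an integral over an interval of growing length is bounded using suprema alone.

2. The limit (2.7) does not require $f$ to be continuous or bounded above. Assume only (2.4), that $f\ge f_0>0$ on $[a,b]$, and that $F$ is differentiable at the fixed interior point $t$ with $F'(t)=f(t)$. Then (3.3) holds for large $n$ with $m=f_0/\{2f(t)\}$, and $D_F(x)\to0$ for each $x$. As $F$ is bounded and differentiable at $t$, the ratio $|D_F(x)/x|$ is bounded uniformly in $x$ and $n$. Hence $\Delta\to0$ by dominated convergence, and the proposition gives (2.7).

3. The proposition is not asymptotic, and it does not involve $\alpha$. To illustrate the gain, let the $t_i$ be independent with a density $f$ satisfying (2.2) and (2.3), and fix $t$ in $(a,b)$. In place of (2.4), suppose that $h\to0$ and $nh/\log n\to\infty$.

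   Divide $I$ into $O(1/h)$ equal cells of length between $\frac14$ and $\frac12$, so that every unit interval in $I$ contains a cell. A binomial variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$, and each cell count has mean at least $nhf_0/4$. So (3.3) holds with $m=f_0/(8f_1)$ with probability tending to 1. Also $D(x)$ has mean $D_F(x)$ and variance at most $C|x|/(nh)$, which gives $E\Delta=O\{h+(nh)^{-1/2}\}$. The left side of (2.6) is therefore $O_P\{h+(nh)^{-1/2}\}$.

   Condition (2.4) would require $nh^2\to\infty$ here. Bandwidths down to the order $n^{-1}\log n$ also appear in the norm comparison of Eggermont and LaRiccia (2006b, Theorem 4).

## 4. The boundary corrected kernel

The last term of (2.6) is not small when $t$ is within a few bandwidths of $a$ or $b$. Silverman (1984, Section 5) removed it by adding a reflected term to $\kappa$. In the present notation his correction is

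$$\kappa^*(y)=\tfrac12\operatorname{Re}\bigl\{(\bar\omega+\sqrt2\,e^{i\sqrt2d})\,e^{-\omega y}\bigr\},\qquad y\ge0. \tag{4.1}$$

The corrected kernel is $\kappa_c(x)=\kappa(x)+\kappa^*(2d\pm x)$, with the plus sign if $t\le\frac12(a+b)$ and the minus sign otherwise. His Theorem B is obtained by running the argument of Section 3 on a half-line.

**THEOREM B.** *Assume (2.2)–(2.4). For all sufficiently large $n$, and simultaneously for all $t$ in $[a,b]$,*

$$\sup_I\,\bigl(|\gamma-\kappa_c|+|\gamma'-\kappa_c'|\bigr)\le C(\lambda^{1/4}+\lambda^{-1/4}\alpha).$$

PROOF. The assumptions are unchanged by reflection of $[a,b]$, so we may take $t\le\frac12(a+b)$. Then $I=[-d,d']$ with $d'\ge(b-a)/(2h)$. Let $J=[-d,\infty)$ and $z=e^{-\omega d}$. Since $e^{i\sqrt2d}z=\bar z$, the added term is

$$\kappa^*(2d+x)=\tfrac12\operatorname{Re}\bigl\{(\bar\omega z+\sqrt2\,\bar z)\,e^{-\omega(x+d)}\bigr\}.$$

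It is smooth and solves $y^{(4)}+y=0$. For $x\le0$ we have $\kappa(x)=\frac12\operatorname{Re}(\omega e^{\omega x})$, and so

$$\begin{aligned}2\kappa_c''(-d)&=\operatorname{Re}\{\omega^3z+\omega z+i\sqrt2\,\bar z\}=\operatorname{Re}\{i\sqrt2\,(z+\bar z)\}=0,\\ 2\kappa_c'''(-d)&=\operatorname{Re}\{-z-iz+(1-i)\bar z\}=\operatorname{Re}\{(\bar z-z)-i(z+\bar z)\}=0.\end{aligned}$$

(If $d=0$, the second line refers to the value before the unit jump.) The integrations by parts leading to (3.6) therefore produce no terms at $-d$, and (3.6) holds with $\kappa_c$ in place of $\kappa$ and $J$ in place of $\mathbb R$. Since $2d+x\ge|x|$ on $J$, both $|\kappa_c|$ and $|\kappa_c'|$ are at most $2e^{-|x|/\sqrt2}$ there.

Let $w=\kappa_c-\gamma$ on $I$, continued to the right along its tangent, and let $D_-$ be the left limit of $D$ at $-d$. Exactly as in (3.8),

$$\|w\|^2=\int_J\kappa_cw\,(d\mu-dx)=-\kappa_c(-d)\,w(-d)\,D_- -\int_J(\kappa_cw)'D\,dx.$$

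By (3.9) and the lemma, the first term on the right has modulus at most

$$Ce^{-d/\sqrt2}(\alpha/h+hd^2)\|w\|\le C(\alpha/h+h)\|w\|.$$

On $J$ the function $\rho$ vanishes except beyond $d'$. The calculation giving (3.10) thus bounds the second term by $C(\alpha/h+h+e^{-d'/\sqrt2})\|w\|$, and $e^{-d'/\sqrt2}\le\sqrt2/d'\le Ch$. Hence $\|w\|\le C(\alpha/h+h)$, and the lemma gives the result. □
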